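# NONPARAMETRIC DRIFT ESTIMATION FROM ONE OBSERVATION PER PATH: COMMON NOISE RESTORES IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ diffusions in $\mathbb R^d$ with the same coefficients, driven by individual Brownian motions and by an unobserved common one. Each path is observed only once, at a random time. Without common noise, such data do not in general determine the drift, and the ambiguity can be infinite dimensional. We prove that an arbitrarily small common noise removes this obstruction. For every initial law with a second moment and all bounded smooth elliptic coefficients, almost every realization of the population determines the diffusion matrix, the drift up to an additive constant, and the common noise up to a linear trend. The constant cannot be estimated. For a known scalar diffusion coefficient, we build a minimum contrast estimator with rate $n^{-s/(2s+4+d)}$, where $s$ is the regularity of the drift and of its divergence. This requires only the absence of an explicit continuous symmetry. The rate is minimax, and remains so if the common noise and the initial law are revealed.

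MSC2020 *Subject classifications.* 62G05 - 62M05 - 35R30

*Key words and phrases.* Common noise, Identifiability, Minimax rate, Population snapshots, Stochastic differential equations.

## 1. Introduction

Consider $\mathbb R^d$-valued processes solving

$$dX_i(t)=b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t)+\sqrt\rho\,dW_0(t),\qquad t\in[0,1],\quad i=1,\dots,n,\tag{1}$$

where $W_0,\dots,W_n$ are Brownian motions and the $X_i(0)$ have an unknown law $\pi$. We observe

$$(T_i,Y_i),\qquad Y_i=X_i(T_i),\qquad i=1,\dots,n,\tag{2}$$

where the $T_i$ are uniform on $[0,1]$. The Brownian motions, initial values and times are mutually independent. The common noise $W_0$ is not observed. The aim is to estimate $b$.

With $d=1$ and $\sigma=\sqrt{1-\rho}$, system (1) is the model that motivates Comte and Genon-Catalot (2025). They treat its regression analogue, find that the common noise hides the level of the regression function, and propose nonparametric drift estimation in (1), or in a discretized version, as the next problem. Comte and Neubert (2026) extend the regression results to repeated measurements, and Genon-Catalot and Larédo (2025) study parametric drifts. For nonparametric estimation from whole paths, see Comte and Genon-Catalot (2020) in the independent case and Comte and Marie (2023) under weak correlation.

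Scheme (2) is the coarsest discretization, since no increment is ever seen. It arises when measurement destroys the individual, as in single-cell sequencing, and in repeated cross-sectional surveys. For $\rho=0$ its central difficulty is that marginal laws do not determine the dynamics (Weinreb *et al.* (2018)). The usual remedy is to assume that $b$ is a gradient (Hashimoto *et al.* (2016), Lavenant *et al.* (2024)). Guan *et al.* (2026) show that a gradient drift and a constant diffusivity are jointly identifiable exactly when the population is out of equilibrium. Guan *et al.* (2024) treat linear equations under a condition on $\pi$. Non-gradient drifts are also studied by Nguyen and Malysheva (2026) and in the preprint [21]. No result for $\rho=0$ can cover all drifts and all initial laws, see Section 5.

We show that for $\rho>0$ the opposite holds. The common noise hides the $d$ additive constants of the drift and reveals everything else. No gradient structure, analyticity or generic initial law is needed, and one unobserved realization of $W_0$ on a bounded interval suffices. To our knowledge this is the first result of this kind. Lü and Liao (2024) consider inverse problems with common noise, but for mean field games and by Carleman estimates.

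The reason is that the common noise could have translated the population to any position, and no probability density solves a nontrivial equation with constant coefficients. The conditional law is analytic in Cameron–Martin directions. This allows us to pass from the paths that could have occurred to the single path that did, simultaneously for all competing coefficients.

Two ideas are borrowed. Recovering coefficients pointwise from solutions with spanning jets comes from hybrid inverse problems (Bal and Uhlmann (2013); Alberti (2022) uses random boundary data). Removing one dimension of ambiguity per generic experiment is the principle of Sauer *et al.* (1991) and Sontag (2002). In those works the experiments are known to the observer, whereas here they must be inferred.

Section 2 gives the identifiability result (Theorem 1). Section 3 contains a stability inequality, the estimator and its rate (Theorem 2). The matching lower bound (Theorem 3) is in Section 4. Section 5 compares with the case $\rho=0$, and Section 6 concludes. Proofs are gathered in Section 7 and auxiliary results in Section 8.

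## 2. Identifiability

### 2.1. Notation and assumptions

We write $\|\cdot\|$ for the norm of $\mathbb L^2=\mathbb L^2(\mathbb R^d)$, $\|\cdot\|_U$ for that of $\mathbb L^2(U)$, and $B_R$ for the centered ball of radius $R$. The Sobolev spaces are $H^q$, and $C^s$, $C^k_b$ are the usual spaces of bounded functions with bounded derivatives. We set $S_af=f(\cdot-a)$.

Let $\mathcal W$ be the space of continuous paths $[0,1]\to\mathbb R^d$ starting from $0$, let $\mathcal W_r$ be the subspace of paths vanishing on $[0,r]$, and let $\mathbb W$ be the law of $\sqrt\rho\,W_0$. For a non-integer $s>2$ and any $L>0$, put

$$\mathcal B=\{b:\|b\|_{C^s}+\|\operatorname{div}b\|_{C^s}\le L\},\qquad \mathcal P=\Big\{\pi:\int|x|^2\pi(dx)\le L\Big\}.$$

These sets are compact for locally uniform and weak convergence respectively. The functions $b$ and $\operatorname{div}b$ are the two coefficients of the Fokker–Planck equation in non-divergence form. We assume $\rho>0$, $\pi\in\mathcal P$, and one of the following.

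**[H1]** $\rho<1$, $\sigma=\sqrt{1-\rho}\,\mathrm{Id}$ and $b\in\mathcal B$. We then set $\kappa=(1-\rho)/2$.

**[H2]** $b,\sigma\in C_b^\infty$, and $\sigma\sigma^\top$ is uniformly positive definite.

### 2.2. The conditional law

For $w\in\mathcal W$, let $\mu_t=\mu_t^w$ be the law of $X(t)$, where

$$X(t)=X(0)+\int_0^tb(X(q))\,dq+\int_0^t\sigma(X(q))\,dW_1(q)+w_t,\qquad X(0)\sim\pi.\tag{3}$$

Given $\sqrt\rho\,W_0=w$, the observations are i.i.d. with law $dt\,\mu_t^w(dx)$. An infinite sample therefore reveals the flow $(\mu_t^w)_t$. Set

$$m_t=\int x\,\mu_t(dx),\qquad c_t=\int b\,d\mu_t,\qquad \nu_t=S_{-m_t}\mu_t .$$

Then $m_t=m_0+\int_0^tc_q\,dq+w_t$. Under [H1], the centered law satisfies

$$\partial_t\nu_t=\kappa\Delta\nu_t-\operatorname{div}(\mathfrak b_t\nu_t),\qquad \mathfrak b_t=b(\cdot+m_t)-c_t.\tag{4}$$

**Lemma 1.** *Assume* [H1] *or* [H2]*, and let $0<r<t\le1$.*

1. *The law $\mu_t$ has a density in $C_b^4$, and $(t,w)\mapsto\mu_t^w$ is continuous from $(0,1]\times\mathcal W$ to $C^3_{\rm loc}$. Under* [H1]*, it is jointly continuous in $(t,w,b,\pi)$, and for $q<s+2$ the norms $\|\mu_t\|_{C^{s+2}}$ and $\|\mu_t\|_{H^q}$ are bounded uniformly in $t\ge r$, $w$, $b\in\mathcal B$, $\pi\in\mathcal P$.*
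2. *If $g\in\mathcal W_r$ is $C^1$, then $z\mapsto\mu_t^{w+zg}$ extends to an entire function with values in $C_b^3$.*
3. *For each $a\in\mathbb R^d$ there are $g_k\in\mathcal W_r$ such that $\mu_t^{w+g_k}\to S_a\mu_t^w$ in $C^3_{\rm loc}$ and $m_t^{w+g_k}\to m_t^w+a$.*

Let $\mathcal D$ be a differential operator of order at most two with continuous coefficients. We call a density $\mu$ *blind to* $\mathcal D$ if $\mathcal D\mu=c\cdot\nabla\mu$ for some $c\in\mathbb R^d$. The effect of $\mathcal D$ on $\mu$ can then be mistaken for a translation due to the common noise.

**Proposition 1.** *Assume* [H1] *or* [H2]*. There are finitely many rational times $t_j\in(0,1)$ such that the following holds for $\mathbb W$-almost every $w$.*

1. *For every $x\in\mathbb R^d$, the vectors $(\partial^\alpha\mu^w_{t_j}(x))_{|\alpha|\le2}$ span the whole space.*
2. *For every $\mathcal D$ to which all the $\mu_t^w$, $t>0$, are blind, there are $0<r<r'\le 1$ such that $\mu_t^{w+g}$ is blind to $\mathcal D$ for all $t\in(r,r']$ and $g\in\mathcal W_r$. For these $t$, all translates of $\mu^w_t$ are blind to $\mathcal D$.*

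The exceptional set depends neither on $x$ nor on $\mathcal D$.

### 2.3. Identifiability theorem

**Theorem 1.** *Assume* [H1] *or* [H2]*. For $\mathbb W$-almost every $w$, the following holds. Let $b',\sigma'\in C_b^2$, let $\pi'$ be any law and let $w'\in\mathcal W$. If equation (3) with $(b',\sigma',\pi',w')$ has the marginals $\mu_t^w$ for almost all $t$, then for some $c\in\mathbb R^d$,*

$$\pi'=\pi,\qquad \sigma'\sigma'^\top=\sigma\sigma^\top,\qquad b'=b+c,\qquad w'_t=w_t-ct.$$

The competitor may depend on $w$. The parameter $\rho$ is identified as well, by the quadratic variation of the path.

The conclusion is the strongest possible. Indeed $(b+c,\,w_t-ct)$ produces the same trajectories as $(b,w)$. By the Cameron–Martin theorem, the laws of an infinite sample under $b$ and $b+c$ are equivalent.

## 3. Minimum contrast estimator

In Sections 3 and 4 we assume [H1] with known $\rho$. The estimation set $A$ is a ball, and the loss is $[\widehat b-b]_A$, where

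$$[h]_U=\inf_{c\in\mathbb R^d}\|h-c\|_U+\|\operatorname{div}h\|_U.$$

### 3.1. Symmetries and stability

Normalized differences of bounded drifts may converge to unbounded fields. For a rate, we therefore need uniqueness without any growth condition.

**Proposition 2.** *For $\mathbb W$-almost every $w$, every $h\in C^1(\mathbb R^d,\mathbb R^d)$ such that all the $\mu_t^w$ are blind to $\operatorname{div}(h\,\cdot)$ has the form $h(x)=Jx+c$, where*

$$\operatorname{tr}J=0,\qquad Db(x)J=0\ \text{ for all }x,\qquad \operatorname{div}\big(J(x-m_0)\pi\big)=0.\tag{5}$$

This leads to the condition

**[S]** The only matrix satisfying (5) is $J=0$.

Condition [S] holds in each of the following cases:

- $d=1$;
- $b$ is not constant along any direction, whatever $\pi$;
- $\pi$ has no one-parameter group of affine symmetries, whatever $b$.

It is an open condition in $\mathcal B\times\mathcal P$, as one sees by normalizing $J$ and passing to the limit in (5).

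The second moments of $\nu_t$ are uniformly bounded. By truncating the identity map, we can thus fix $R_0$ and $\chi\in C_c^\infty(B_{R_0},\mathbb R^d)$ such that $M_t=\int D\chi\,d\nu_t$ always satisfies $\|M_t-\mathrm{Id}\|_{\rm op}\le1/2$. Define

$$\Gamma_th=M_t^{-1}\int D\chi(y)\,h(y+m_t)\,\nu_t(dy),\qquad F_th=\operatorname{div}\big((h-\Gamma_th)\mu_t\big).$$

The operator $F_t$ vanishes on constants. Let $(\omega_l)_{l\ge1}$ be a sequence in $C_c^\infty((0,1))$ containing an approximate identity at each rational point.

**Proposition 3.** *Let $\Theta\subset\mathcal B\times\mathcal P$ be a compact set of pairs satisfying* [S]*, and let $\alpha\in(0,1)$. For all sufficiently large $N$ and every $(b,\pi)\in\Theta$, the following event has $\mathbb W$-probability at least $1-\alpha$. There is an integer $R\le N$, with $A\subset B_R$ and $R>R_0+\|m\|_\infty$, such that*

$$[h]_{B_R}\le N\sum_{l\le N}\Big\|\int_0^1\omega_l(t)F_th\,dt\Big\|_{B_R}\quad\text{whenever }h,\operatorname{div}h\in\mathbb L^2(B_R).\tag{6}$$

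### 3.2. Definition of the estimator

Set

$$\lambda=n^{1/(2s+4+d)},\qquad r_n=\lambda^{-s}=\lambda^{2+d/2}n^{-1/2},\qquad \eta=(4s+2d+9)^{-2},\qquad\beta=\tfrac12-\eta.$$

There are two tuning constants, $N\in\mathbb N$ and $\epsilon\in(0,1)$. We treat the common noise as a parameter. Thus $\vartheta=(b,\pi,w)$ ranges over the compact set $\mathcal B\times\mathcal P\times\{w:\|w\|_{C^\beta}\le N\}$, and $P_\vartheta=dt\,\mu_t(dx)$. Let $\mathbb P^1,\mathbb P^2$ be the empirical measures of the two halves of the sample.

*First step.* Consider the continuous Hilbert-valued map

$$\Phi(t,x)=\delta_t\otimes(\delta_x,x)\in\mathbb H:=H^{-1/2-\eta}\big(\mathbb R;\,H^{-d/2-\eta}\times\mathbb R^d\big),$$

whose norm is at most $C(1+|x|)$. Let $\bar\vartheta$ minimize $\|(\mathbb P^1-P_\vartheta)\Phi\|_{\mathbb H}$, and let $\bar m$ be its mean path. Put

$$\tau=\epsilon\lambda^{-2},\qquad \widetilde m=k_\tau*\bar m.$$

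Here $k_\tau$ is a smooth compactly supported mollifier of width $\tau$, and paths are extended by constants outside $[0,1]$.

*Second step.* Let $K\in C_c^\infty(\mathbb R^d)$ have integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put $K_\lambda=\lambda^dK(\lambda\,\cdot)$ and

$$G_{l,t}f=S_{\widetilde m_t}\Big[-\dot\omega_l(t)K_\lambda+\omega_l(t)\,\dot{\widetilde m}_t\cdot\nabla K_\lambda-\kappa\,\omega_l(t)\Delta K_\lambda\Big]*f,\qquad \Psi_l(t,x)=G_{l,t}\,\delta_{x-\bar m_t}.$$

The estimator $\widehat b$ is the first component of a minimizer $\widehat\vartheta$ of the least-squares contrast

$$\gamma_n(\vartheta)=n\|(\mathbb P^2-P_\vartheta)\Phi\|_{\mathbb H}^2+r_n^{-2}\sum_{l\le N}\|(\mathbb P^2-P_\vartheta)\Psi_l\|^2.$$

Both criteria are continuous on a compact set, so measurable minimizers exist.

### 3.3. Risk bound

**Theorem 2.** *Let $\Theta\subset\mathcal B\times\mathcal P$ be a compact set of pairs satisfying* [S]*, and let $\alpha\in(0,1)$. There are $N$, $\epsilon$ and $C$ such that*

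$$\limsup_{n\to\infty}\ \sup_{(b,\pi)\in\Theta}\ \mathbb P_{b,\pi}\Big([\widehat b-b]_A>C\,n^{-s/(2s+4+d)}\Big)\le\alpha.$$

The first step locates the population only to within about $n^{-1/4}$, which is much larger than $r_n$ when $s$ is large. The proof shows that this error enters only through its square and through time averages, both of order nearly $n^{-1/2}$.

Condition [S] cannot be dropped. Let $d\ge2$, $\pi=\delta_0$ and let $J\neq0$ be small and antisymmetric. Take $b_n\in\mathcal B$ equal to $Jx/\log n$ on $B_{\log n}$. With probability tending to one, none of the $n$ paths leaves this ball, so we may replace $b_n$ by the linear field. The conditional marginals are then $\mathcal N(m_t,2\kappa t\,\mathrm{Id})$ with $dm_t=Jm_t\,dt/\log n+dw_t$. By Girsanov's theorem, the law of $m$ tends to $\mathbb W$ in total variation. Hence $b_n$ and $0$ are asymptotically indistinguishable, although $[b_n]_A\asymp1/\log n$.

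## 4. Lower bound

**Theorem 3.** *Let $\|b_0\|_{C^s}+\|\operatorname{div}b_0\|_{C^s}<L$. Let $\pi$ have a density in $C^{s+2}$ with $\inf_x e^{k|x|}\pi(x)>0$ for some $k>0$. For every $\alpha\in(0,1)$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{b^*}\ \sup_{b\in\mathcal B,\ \|b-b_0\|_\infty\le r_n}\mathbb P_{b,\pi}\Big([b^*-b]_A\ge c\,n^{-s/(2s+4+d)}\Big)\ge1-\alpha.$$

*The infimum is over all estimators, which may also use $\pi$ and the whole path of $W_0$. If $d\ge2$, the same holds for the smaller loss $\inf_{c'}\|b^*-b-c'\|_A$.*

So $r_n$ is the exact minimax rate near each such pair satisfying [S]. Not observing the common noise has no cost in the rate.

## 5. Comparison with the model without common noise

Let $d\ge2$, $\pi(x)\propto\exp(-\sqrt{1+|x|^2})$ and $b_0=\frac12\nabla\log\pi$. Suppose first that $\rho=0$ and $\sigma=\mathrm{Id}$, so that $\pi$ is invariant. For every $\phi\in C_c^\infty$, the field

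$$h=\pi^{-1}(-\partial_2\phi,\partial_1\phi,0,\dots,0)^\top$$

satisfies $\operatorname{div}(h\pi)=0$. All the drifts $b_0+h$ therefore give the same law to the data, and so does the pair $(2b_0,\sqrt2\,\mathrm{Id})$. No estimator is consistent.

The obstruction is not confined to equilibrium. Starting from $\delta_0$, all drifts $f(|x|^2)Jx$ with $f\in C_c^\infty$ and $J$ antisymmetric have the marginals of Brownian motion.

For every $\rho\in(0,1)$, Theorem 1 removes all these ambiguities. Moreover, for $L$ large, the pair $(b_0,\pi)$ satisfies [S] and the assumptions of Theorem 3. The local minimax rate thus passes from inconsistency at $\rho=0$ to $n^{-s/(2s+4+d)}$ for every $\rho\in(0,1)$.

## 6. Concluding remarks

In regression, common noise hides the level of the function and leaves the rate for its shape unchanged. For diffusions observed once per path it hides the same constant, but it also makes the rotational part of the drift and the diffusion matrix recoverable from every initial law.

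Theorem 1 covers unknown state-dependent diffusion matrices, while the rate is proved only for a known scalar one. The constants come from compactness and are not explicit. The estimator uses $s$ and $L$, its tuning depends on $\Theta$, $A$ and $\alpha$, and we make no claim about its computational cost. Adaptation and observation at finitely many fixed times remain open.

## 7. Proofs

We use repeatedly that a probability density solves no nontrivial homogeneous linear equation with constant coefficients, because its Fourier transform does not vanish near $0$.

### 7.1. Proof of Lemma 1

Under [H1], Duhamel's formula for the law of $X(t)-w_t$ gives

$$\mu_t=S_{w_t-w_r}e^{\kappa(t-r)\Delta}\mu_r-\int_r^tS_{w_t-w_q}e^{\kappa(t-q)\Delta}\operatorname{div}(b\mu_q)\,dq.\tag{7}$$

Translations preserve all the norms below. If $1/p-1/p'=1/(2d)$, the operator $e^{\kappa t\Delta}\operatorname{div}$ maps $\mathbb L^p$ to $\mathbb L^{p'}$ with norm $O(t^{-3/4})$, and for $p=1$ it acts on measures. Iterating on smaller time intervals bounds $\mu_t$ in $\mathbb L^1\cap\mathbb L^\infty$.

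The map $f\mapsto\operatorname{div}(bf)=f\operatorname{div}b+b\cdot\nabla f$ loses one derivative on Hölder–Zygmund spaces of order in $(0,s+1]$, on $\mathbb L^\infty$, and on $H^q$ for $0\le q<s+1$. The time integral in (7) gains two derivatives in the Hölder–Zygmund scale, and any number less than two in the Sobolev scale. Iteration gives the bounds in point 1. If $\pi\in C^{s+2}$, the Hölder bound holds down to $t=0$.

Replacing $w$ by $w+zg$ amounts to replacing $b$ by $b+z\dot g_q$ in (7). The kernel of this equation has norm at most $C(1+|z|)(t-q)^{-1/2}$ on $C_b^3$. The $j$-th term of the Picard series is therefore a polynomial in $z$ of norm at most $C^{j+1}(1+|z|)^j/\Gamma(1+j/2)$. This proves point 2.

Under [H2], the law of $X(t)-w_t$ belongs to $C([0,1];H^{-d})$. It solves a uniformly parabolic equation whose coefficients have bounded space derivatives of all orders, uniformly in $w$. By Gårding's inequality, for each integer $q$ the Cauchy problem with datum in $H^q$ and source in $\mathbb L^2(H^{q-1})$ has a unique solution in $\mathbb L^2(H^{q+1})\cap H^1(H^{q-1})\subset C(H^q)$ (Lions and Magenes (1972), Chapter 3). Iteration bounds $\mu_t$ in every $H^q$ for $t\ge r$. The same solvability holds after adding $z\dot g$ to the drift, for every complex $z$. The operator of the Cauchy problem is affine in $z$ and always invertible, so its inverse is entire. Sobolev embedding gives point 2.

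In both cases, Gronwall's lemma applied to (3) gives weak continuity of $\mu_t$ in the parameters. The Arzelà–Ascoli theorem upgrades it to $C^3_{\rm loc}$.

For point 3, let $g_k$ vanish until $t-1/k$, move linearly to $a$ at time $t$, and then stay constant. Since $b$ and $\sigma$ are bounded, $X^{w+g_k}(t)-X^w(t)\to a$ in mean square. The uniform bounds conclude. □

### 7.2. Proof of Proposition 1

**Lemma 2.** *Let $0<r_0<\dots<r_{p+1}\le1$, and let $\Omega\subset\mathcal W$ be a Borel set determined by the path on $[0,r_0]$. For $1\le j\le p+1$, let $\mathcal F_j$ be a countable family of continuous functions $f:\Omega\times\mathbb R^p\to\mathbb R$ which depend on the path only through its restriction to $[0,r_j]$. Assume that $z\mapsto f(w+zg,\cdot)$ is entire with values in $C^1_{\rm loc}(\mathbb R^p)$ whenever $f\in\mathcal F_j$ and $g\in\mathcal W_{r_{j-1}}$ is $C^1$.*

*Then almost every $w\in\Omega$ has the following property. If $f(w,\zeta)=0$ for all $f\in\bigcup_j\mathcal F_j$, there is $j$ such that $f(w+g,\zeta)=0$ for all $f\in\mathcal F_j$ and $g\in\mathcal W_{r_{j-1}}$.*

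*Proof.* Let $\mathcal G_j$ be a countable dense set of $C^1$ paths in $\mathcal W_{r_{j-1}}$. Put $E_0(w)=\mathbb R^p$, and let $E_j(w)$ be the union over $f\in\mathcal F_j$, $g\in\mathcal G_j$ of

$$Z_{f,g}(w)=\{\zeta\in E_{j-1}(w):\ f(w,\zeta)=0\ne f(w+g,\zeta)\}.$$

The set $E_j(w)$ depends only on the path up to $r_j$. Any $\zeta$ violating the conclusion lies in $E_{p+1}(w)$. Writing $\mathcal H^q$ for Hausdorff measure, it suffices to prove by induction that $\mathcal H^{p+1-j}(E_j(w))=0$ almost surely. This is clear for $j=0$.

These events are Borel. Indeed the graphs of $E_j$ and $Z_{f,g}$ are countable unions of closed subsets of $\Omega\times\mathbb R^p$ that are bounded in $\zeta$. For such a set, the Hausdorff content of the section is upper semicontinuous in $w$.

Let $q=p+1-j$, and fix $f$, $g$ and $w$ with $\mathcal H^{q+1}(E_{j-1}(w))=0$. Set $\psi(z,\zeta)=f(w+zg,\zeta)$. If $\zeta\in Z_{f,g}(w+zg)$, then $z$ is a zero of the nonzero entire function $\psi(\cdot,\zeta)$. Hence for some $k\ge0$,

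$$\partial_z^k\psi(z,\zeta)=0\neq\partial_z^{k+1}\psi(z,\zeta).$$

By the implicit function theorem, such pairs lie on countably many graphs $z=\phi_i(\zeta)$ of Lipschitz functions defined on balls. Since $E_{j-1}(w+zg)=E_{j-1}(w)$,

$$Z_{f,g}(w+zg)\subset\bigcup_i E_{j-1}(w)\cap\phi_i^{-1}(z).$$

By Theorem 4 in the Appendix, this set is $\mathcal H^q$-null for almost all $z$.

Thus $\mathcal N=\{w\in\Omega:\mathcal H^{q+1}(E_{j-1}(w))=0<\mathcal H^q(Z_{f,g}(w))\}$ meets every line of direction $g$ in a null set. Fubini's theorem gives $\mathbb W(\mathcal N-zg)=0$ for some $z$, and the Cameron–Martin theorem gives $\mathbb W(\mathcal N)=0$. □

For point 1, apply Lemma 2 with $\Omega=\mathcal W$, $\zeta=(x,v)$, rational times $r_j=t_j<1$, and $\mathcal F_j$ reduced to the function $\sum_{|\alpha|\le2}v_\alpha\partial^\alpha\mu^w_{t_j}(x)$. Suppose all these functions vanish at $(x,v)$. Then Lemma 1(3) yields $j$ such that $\sum_\alpha v_\alpha\partial^\alpha\mu^w_{t_j}(x-a)=0$ for all $a$. Therefore $v=0$.

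For point 2, let $\Omega$ be the $G_\delta$ set on which point 1 holds. For $w\in\Omega$ and $\zeta=(\zeta_j)_j$ with $\zeta_j\in\mathbb R^d$, let $\mathcal D_{w,\zeta}$ be the operator whose coefficients at $x$ form the least-squares solution of the system

$$\mathcal D\mu^w_{t_j}(x)=\zeta_j\cdot\nabla\mu^w_{t_j}(x)\quad\text{for all }j.$$

These coefficients are linear in $\zeta$, continuous in $(w,x)$, and depend only on the path up to $\max_j t_j$. Every operator in point 2 is of this form.

The partial derivatives of a density are linearly independent. So $\mu$ is blind to $\mathcal D$ if and only if

$$\det\big(\mathcal D\mu(x_i),\nabla\mu(x_i)^\top\big)_{0\le i\le d}=0\quad\text{for all }x_0,\dots,x_d\in\mathbb Q^d.$$

Apply Lemma 2 with new times starting from $r_0=\max_jt_j$. Take for $\mathcal F_j$ these determinants, with $\mathcal D=\mathcal D_{w,\zeta}$, $\mu=\mu_t^w$ and $t\in(r_{j-1},r_j]\cap\mathbb Q$. Continuity in $t$ gives the first assertion, and Lemma 1(3) gives the second. □

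### 7.3. Proof of Theorem 1

Take $w$ as in Proposition 1. By continuity the marginals agree at all times, so $\pi'=\pi$. Put $h=b-b'$ and $\Xi=\frac12(\sigma\sigma^\top-\sigma'\sigma'^\top)$. Equality of the means gives

$$w'_t-w_t=\int_0^t\Big(\int h\,d\mu_q\Big)dq.\tag{8}$$

The competitor can thus be written with the path $w$ and the drift $b'+\int h\,d\mu_t$. Subtracting the two Fokker–Planck equations for $X(t)-w_t$, we find that every $\mu_t$ is blind to

$$\mathcal D\mu=\sum_{i,j}\partial_i\partial_j(\Xi_{ij}\mu)-\operatorname{div}(h\mu).$$

By Proposition 1, some density $\mu$ has all its translates blind to $\mathcal D$. So for each $a$ there is $c(a)$ with

$$\int\Big[\operatorname{tr}\big(\Xi(y+a)\nabla^2\phi(y)\big)+(h(y+a)-c(a))\cdot\nabla\phi(y)\Big]\mu(y)\,dy=0.\tag{9}$$

By truncation, this holds for all smooth $\phi$ with bounded first and second derivatives. Linear $\phi$ give $c(a)=\int h(y+a)\mu(y)dy$. The choices $\phi(y)=e^{ik\cdot y}$ then turn (9) into a system of convolution equations with integrable kernels for the bounded function $(\Xi,h)$.

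Let $\varphi$ be the characteristic function of $\mu$, and let $\xi$ lie in the spectrum of $(\Xi,h)$. Lemma 3 in the Appendix gives a complex symmetric matrix $M$ and a vector $v\in\mathbb C^d$, not both zero, such that

$$P(k)\varphi(k+\xi)=\ell(k)\varphi(k),\qquad P(k)=-k^\top Mk+iv\cdot k,\quad \ell(k)=i\varphi(\xi)\,v\cdot k.$$

Replacing $k$ by $-k-\xi$ and conjugating gives $\overline{P(-k-\xi)}\,\varphi(k)=\overline{\ell(-k-\xi)}\,\varphi(k+\xi)$. Hence

$$\Big(P(k)\overline{P(-k-\xi)}-\ell(k)\overline{\ell(-k-\xi)}\Big)\varphi(k)=0.$$

The polynomial in brackets vanishes near $0$, hence identically. Its part of degree four is $|k^\top Mk|^2$, so $M=0$.

Then $v\neq0$, and by continuity $\varphi(k+\xi)=\varphi(\xi)\varphi(k)$ for all $k$. Taking $k=-\xi$ gives $|\varphi(\xi)|=1$. As $\mu$ is a density, $\xi=0$.

The bounded function $(\Xi,h)$ has spectrum in $\{0\}$, so it is constant. Now (9) reads $k^\top\Xi k\,\varphi(k)=0$, whence $\Xi=0$. Formula (8) gives the claim on $w'$. □

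### 7.4. Proof of Proposition 2

Take $r<t<r'$ from Proposition 1, and put $\mu=\mu^w_t$.

**Step 1: $h$ is affine.** For each $a$ there is $c(a)$ with $\operatorname{div}((h(\cdot+a)-c(a))\mu)=0$. Being Lipschitz and integrable, $\mu$ tends to zero at infinity. Evaluating at a maximum point of $\mu$ and varying $a$ gives $\operatorname{div}h\equiv0$. Hence $(h(\cdot+a)-c(a))\cdot\nabla\mu=0$.

The same identity holds for the compactly supported $C^1$ density $\psi\propto(\mu-\frac12\max\mu)_+^2$. Integrating it against the coordinate functions gives $c(a)=\int h(\cdot+a)\psi$.

Let $V$ be the space of smooth complex divergence-free fields $f$ such that

$$(f(y+a)-c_f(a))\cdot\nabla\psi(y)=0\quad\text{for all }y,a,\qquad c_f(a)=\int f(\cdot+a)\psi.$$

It is stable under differentiation and contains all mollifications of $h$ by compactly supported kernels.

Choose $y_1,\dots,y_d$ such that the $\nabla\psi(y_j)$ form a basis. Near any point $x_0$, a field $f\in V$ is determined by the $d$ vectors $c_f(x_0-y_j)$. So the restrictions of $V$ to a small cube around $x_0$ form a finite-dimensional space stable under differentiation. Such a space consists of exponential polynomials. Each $f\in V$ is therefore analytic, and is an exponential polynomial on all of $\mathbb R^d$.

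Suppose $f$ has an exponent $\xi\in\mathbb C^d\setminus\{0\}$. A suitable operator with constant coefficients produces $ve^{\xi\cdot y}\in V$ with $v\ne0$. Then $(e^{\xi\cdot y}-\text{const})\,v\cdot\nabla\psi=0$, so $v\cdot\nabla\psi\equiv0$, which is impossible. Thus $V$ consists of polynomials.

Let $\Sigma$ and $\bar y$ be the covariance matrix and mean of $\psi$. If $Jy+c\in V$, then $\operatorname{div}(J(y-\bar y)\psi)=0$. Integration against $(y-\bar y)(y-\bar y)^\top$ gives $J\Sigma+\Sigma J^\top=0$, so $\Sigma^{-1}J$ is antisymmetric.

If $V$ contained a field of degree at least two, it would contain a field $f$ of degree exactly two. Its derivatives are affine fields in $V$. The tensor $\partial_j\partial_k(\Sigma^{-1}f)_i$ is then antisymmetric in $(i,j)$ and symmetric in $(j,k)$, hence zero, a contradiction. So $h(x)=Jx+c$ with $\operatorname{tr}J=0$.

**Step 2: the other conditions in (5).** If a density with mean $m$ is blind to $\operatorname{div}(h\,\cdot)$, testing against truncated coordinates shows that it is annihilated by $\operatorname{div}(J(x-m)\,\cdot)$. Letting time tend to $0$ gives the condition on $\pi$.

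It also follows that $\nu_q^{w+g}$ is invariant under the group $(e^{zJ})_{z\in\mathbb R}$ for all $q\in(r,r']$ and $g\in\mathcal W_r$. This group preserves a positive definite covariance matrix, so it is bounded. The time derivative (4) is invariant too. By Lemma 1(3), with $\nu=\nu_t^w$, the function

$$\kappa\Delta\nu-\operatorname{div}\Big(\Big(b(\cdot+a)-\int b(\cdot+a)\nu\Big)\nu\Big)$$

is invariant for every $a$.

Differentiate in $a$ along a vector $e$ in the range of $J$. Testing against $\phi\circ e^{zJ}-\phi$, with $\phi\in C_c^\infty$, gives convolution equations with integrable kernels for $\partial_eb$. Let $\xi$ lie in the spectrum of $\partial_eb$. By Lemma 3, there are $v\ne0$ and $c_0\in\mathbb C$ such that $v\cdot\nabla((e^{i\xi\cdot y}-c_0)\nu)$ is invariant. Along the orbit $y_z=e^{zJ}y$ this reads

$$e^{i\xi\cdot y_z}\big(i(\xi\cdot v)\nu(y)+p(z)\big)=c_0\,p(z)+\text{const},\qquad p(z)=(e^{-zJ}v)\cdot\nabla\nu(y).$$

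This identity extends to complex $z$. Since $v\cdot\nabla(e^{i\xi\cdot y}\nu)\not\equiv0$, the bracket on the left is nonzero at $z=0$ for all $y$ in a nonempty open set. For such $y$, the entire function $z\mapsto e^{i\xi\cdot y_z}$ is a quotient of two functions of exponential type, so it has finite order. By Hadamard's theorem, $\xi\cdot y_z$ is a polynomial in $z$. It is bounded on $\mathbb R$, hence constant. Thus $\xi\cdot Jy=0$ on an open set, and so $\xi\cdot e=0$.

The spectrum of $\partial_eb$ is contained in $e^\perp$. Therefore $b$ is polynomial on each line of direction $e$. Being bounded, it is constant on these lines. □

### 7.5. Proof of Proposition 3

Fix $(b,\pi)\in\Theta$ and $w$ as in Propositions 1 and 2. For $R>R_0+\|m\|_\infty$, let $\mathbb V_R$ be the Hilbert space of fields with $h,\operatorname{div}h\in\mathbb L^2(B_R)$. Let $\mathcal K_R$ be the subspace on which all the $F_t$ vanish.

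By Proposition 1(1), a field $h\in\mathcal K_R$ is $C^1$ and is determined by the vectors $\Gamma_{t_j}h$. So $\mathcal K_R$ is finite dimensional, and restriction $\mathcal K_{R'}\to\mathcal K_R$ is injective for $R'>R$. The dimension is eventually constant. For large $R$ the restrictions are thus bijective, and every $h\in\mathcal K_R$ extends to a solution on $\mathbb R^d$. By Proposition 2 and [S], $\mathcal K_R$ consists of the constants. Fix such an integer $R$ with $A\subset B_R$.

Put $\mathcal T_lh=\int\omega_lF_th\,dt$. By Proposition 1(1) and continuity, there is $l_0$ such that the vectors $\int\omega_l(t)(\mu_t,\nabla\mu_t)(x)\,dt$, $l\le l_0$, span $\mathbb R^{d+1}$ at each $x\in\bar B_R$. Since $\operatorname{div}(h\mu_t)=(\operatorname{div}h,h)\cdot(\mu_t,\nabla\mu_t)$, we get

$$\|h\|_{\mathbb V_R}\le C\sum_{l\le l_0}\Big(\|\mathcal T_lh\|_{B_R}+\Big\|\int\omega_l\,\Gamma_th\cdot\nabla\mu_t\,dt\Big\|_{B_R}\Big).\tag{10}$$

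The last operators are compact, as norm limits of Riemann sums of finite rank.

Suppose there were unit vectors $h_k$, orthogonal to the constants, with $\sum_{l\le k}\|\mathcal T_lh_k\|_{B_R}\to0$. Every weak limit point is annihilated by all the $\mathcal T_l$, so it lies in $\mathcal K_R$ and is zero. Then (10) forces $h_k\to0$ strongly, a contradiction. Hence (6) holds for some $N$ depending on $(b,\pi,w)$.

Let $U_N$ be the set of $(b,\pi,w)$ for which the stated event holds with a constant strictly less than $N$ in front of the sum. For fixed $R$, the operators $\mathcal T_l$ vanish on constants and are norm continuous in $(b,\pi,w)$, by Lemma 1. So $U_N$ is open. By Fatou's lemma, the sets

$$\{(b,\pi):\ \mathbb W(w:(b,\pi,w)\in U_N)>1-\alpha\}$$

are open. They increase with $N$ and cover the compact set $\Theta$, so one of them contains it. □

### 7.6. Proof of Theorem 2

It suffices to bound the probability by a fixed multiple of $\alpha$. Choose $N$ such that Proposition 3 applies and $\mathbb W(\|w\|_{C^\beta}>N)\le\alpha$. Let $I\subset(0,1)$ be a compact interval containing the supports of $\omega_1,\dots,\omega_N$.

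Primes refer to the estimator $\widehat\vartheta$, and unmarked quantities to the true $\vartheta$. All constants are uniform in $n$ and over $\Theta$. Constants $C_0$ do not depend on $\epsilon$, while constants $C$ may. Put

$$\varepsilon_n=n^{-1/2+2\eta},\qquad \lambda_1=\lambda^{2s/(2s+1)}.$$

The choice of $\eta$ and the condition $s>2$ give

$$\lambda^2\varepsilon_n\le r_n,\qquad \lambda_1^{2+d/2+\eta}\varepsilon_n\le r_n,\qquad\lambda_1^{-s-1/2}=r_n,\qquad\lambda^4\varepsilon_n\to0.\tag{11}$$

**Step 1: regularity and weak bounds.** For all parameters in the minimization set, $m$ and $c$ are bounded in $C^\beta$. On compact subintervals of $(0,1)$, Lemma 1 and (4) show that $\nu$ is bounded in $H^4$ and Lipschitz in $H^2$, hence $C^\beta$ in $H^3$. Then $\partial_t\nu$ is bounded in $H^2$ and $C^\beta$ in $H^1$. We also use

$$\|S_a-S_{a'}\|_{H^{q+1}\to H^q}\le|a-a'|,\qquad\|\widetilde m\|_{C^\beta}\le C_0,\qquad\|\dot{\widetilde m}\|_{C^\beta}\le C_0/\tau .$$

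Suppose that two parameters satisfy $\|(P_{\vartheta^1}-P_{\vartheta^2})\Phi\|_{\mathbb H}\le Cn^{-1/2}$, and put $e=m^1-m^2$. We claim that

$$\int_0^1|e_t|^2dt\le C\varepsilon_n,\qquad \Big\|\int_I\Upsilon_t(\mu^1_t-\mu^2_t,\,e_t)\,dt\Big\|\le C\varepsilon_n\|\Upsilon\|_{C^\beta}\tag{12}$$

for every family of linear operators $\Upsilon_t:H^{-d/2-\eta}\times\mathbb R^d\to\mathbb L^2$.

Indeed, a Hilbert-valued $C^\beta$ function on an interval, extended by zero, belongs to $H^{1/2-2\eta}(\mathbb R)$. So $e$ is $O(1)$ in $H^{1/2-2\eta}$ and $O(n^{-1/2})$ in $H^{-1/2-\eta}$. By interpolation it is $O(\sqrt{\varepsilon_n})$ in $\mathbb L^2(\mathbb R)$ and $O(\varepsilon_n)$ in $H^{-1/2+2\eta}$. The same applies to $\mu^1-\mu^2$, with values in $H^{-d/2-\eta}$, after multiplication by a cutoff in $C_c^\infty((0,1))$ equal to one on $I$. Duality with $\mathbf 1_I\Upsilon_t^*\phi$, $\|\phi\|=1$, proves (12).

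**Step 2: the good event.** We work on the event where $\|w\|_{C^\beta}\le N$ and (6) holds. The increments of $m$ satisfy $\mathbb E|m_t-m_q|^s\le C_0|t-q|^{s/2}$. By Markov's inequality and the definition of $\bar\vartheta$, outside a further event of probability $\alpha$,

$$\|(P_\vartheta-P_{\bar\vartheta})\Phi\|_{\mathbb H}\le \frac{C_0}{\sqrt n},\qquad\int_I|\dot k_\tau*m|^2\le \frac{C_0}\tau,\qquad\int_I|k_\tau*m-m|^s\le C_0\tau^{s/2}.$$

By (11) and (12), $\sup_I|k_\tau*(\bar m-m)|\le C(\varepsilon_n/\tau)^{1/2}=o(1/\lambda)$ and $\int_I|\dot k_\tau*(\bar m-m)|^2\le C\varepsilon_n/\tau^2=o(1)$. With $y_t=\widetilde m_t-m_t$, it follows that

$$\int_I|\dot{\widetilde m}|^2\le C\lambda^2,\qquad\int_I\big(\lambda|y_t|+(\lambda|y_t|)^s\big)dt\le C_0\sqrt\epsilon+o(1).\tag{13}$$

Now $\|\Psi_l(t,x)\|\le C\lambda^{d/2}(\lambda^2+\lambda|\dot{\widetilde m}_t|)\mathbf 1_I(t)$. Given $w$ and the first half of the sample, the second half is i.i.d. with law $P_\vartheta$. The conditional expectation of $\gamma_n(\vartheta)$ is therefore bounded. Outside another event of probability $\alpha$, we have $\gamma_n(\widehat\vartheta)\le\gamma_n(\vartheta)\le C$, so that

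$$\|(P_\vartheta-P_{\widehat\vartheta})\Phi\|_{\mathbb H}\le Cn^{-1/2},\qquad\|(P_\vartheta-P_{\widehat\vartheta})\Psi_l\|\le Cr_n,\quad l\le N.\tag{14}$$

In particular, (12) holds for any two of $\vartheta,\bar\vartheta,\widehat\vartheta$. The rest of the proof is deterministic.

**Step 3: the leading term.** Let $u=\nu-\nu'$. We have $P_\vartheta\Psi_l=\int G_{l,t}S_{e_t}\nu_t\,dt$ with $e=m-\bar m$, and

$$S_{e_t}\nu_t=\nu_t-e_t\cdot\nabla\nu_t+O(|e_t|^2)\quad\text{in }H^2.$$

The family $G_{l,t}$ is bounded from $H^2$ to $\mathbb L^2$ and is $C^\beta$ from $H^3$ to $\mathbb L^2$, with norms at most $C/\tau$. So $t\mapsto G_{l,t}\nabla\nu_t$ has $C^\beta$ norm at most $C/\tau$ in $\mathbb L^2$. By (12), removing $S_{e_t}$ costs at most $C\varepsilon_n/\tau\le Cr_n$. The same holds for $\widehat\vartheta$. An integration by parts in time and (14) now give

$$\Big\|K_\lambda*\int\omega_l(t)\,S_{\widetilde m_t}(\partial_t-\kappa\Delta)u_t\,dt\Big\|\le Cr_n.\tag{15}$$

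**Step 4: lower-order terms.** From now on $h=b-b'$ and $e=m-m'$. By (4),

$$(\partial_t-\kappa\Delta)u_t=-\operatorname{div}\big((h(\cdot+m_t)-c_t+c'_t)\nu_t\big)-Q_t,\tag{16}$$

where

$$Q_t=\operatorname{div}\big((b'(\cdot+m_t)-b'(\cdot+m_t'))\nu_t\big)+\operatorname{div}(\mathfrak b'_tu_t).$$

Let $\Lambda_t$ be a family of operators which is bounded on $\mathbb L^2$ and is $C^\beta$ from $H^1$ to $\mathbb L^2$, with norms at most $C$. We claim that

$$\Big\|\int_I\Lambda_tQ_t\,dt\Big\|\le Cr_n.\tag{17}$$

Taylor's formula gives

$$u_t=S_{-m_t}(\mu_t-\mu_t')+e_t\cdot\nabla\nu'_t+O(|e_t|^2)\quad\text{in }H^2.\tag{18}$$

As $b'$ and $\operatorname{div}b'$ are bounded in $C_b^2$, we obtain

$$Q_t=\operatorname{div}\big(\mathfrak b_t'S_{-m_t}(\mu_t-\mu'_t)\big)+\sum_je_{j,t}\,q_{j,t}+O(|e_t|^2)\quad\text{in }\mathbb L^2,$$

where $q_{j,t}=\operatorname{div}(\partial_jb'(\cdot+m'_t)\nu_t+\mathfrak b'_t\partial_j\nu'_t)$ is bounded in $H^1$ and $C^\beta$ in $\mathbb L^2$. By (12), the last two terms contribute at most $C\varepsilon_n$ to (17).

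For the first term, the family $f\mapsto\Lambda_t\operatorname{div}(\mathfrak b'_tS_{-m_t}f)$ is bounded from $H^1$ to $\mathbb L^2$ and is $C^\beta$ from $H^2$ to $\mathbb L^2$. Split $\mu_t-\mu'_t$ at the space frequency $\lambda_1$. High frequencies contribute at most $C\lambda_1^{-s-1/2}$, by the $H^{s+3/2}$ bound of Lemma 1. Low frequencies contribute at most $C\lambda_1^{2+d/2+\eta}\varepsilon_n$, by (12). With (11), this proves (17).

**Step 5: elimination of the unknown velocity.** Testing (16) against $\chi$ gives

$$\Gamma_th-c_t+c'_t=M_t^{-1}v_t,\qquad v_t:=\langle(\partial_t-\kappa\Delta)u_t+Q_t,\chi\rangle .$$

Substituting in (16),

$$S_{-m_t}F_th=-(\partial_t-\kappa\Delta)u_t-Q_t-(M_t^{-1}v_t)\cdot\nabla\nu_t.\tag{19}$$

Define $Z_t:\mathbb R^d\to\mathbb L^2$ by $Z_tv=\omega_l(t)(M_t^{-1}v)\cdot S_{\widetilde m_t}\nabla\nu_t$. Step 1 gives $\|Z\|_{C^\beta}\le C$ and $\|\dot Z\|_{C^\beta}\le C/\tau$. Moreover

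$$\int Z_tv_t\,dt=-\int\dot Z_t\langle u_t,\chi\rangle\,dt-\kappa\int Z_t\langle u_t,\Delta\chi\rangle\,dt+\int Z_t\langle Q_t,\chi\rangle\,dt.$$

The map $t\mapsto S_{m_t}\chi$ is $C^\beta$ in every Sobolev space. By (18) and (12), the first two integrals have norm at most $C\varepsilon_n/\tau\le Cr_n$. The third is covered by (17).

Apply $\omega_l(t)S_{\widetilde m_t}$ to (19) and integrate. With (15), and (17) for $\Lambda_t=\omega_l(t)S_{\widetilde m_t}$, we find

$$\|K_\lambda*H_l\|\le Cr_n,\qquad H_l:=\int\omega_l(t)\,S_{y_t}F_th\,dt.$$

Since $\|F_th\|_{C^s}\le C_0$ on $I$, we have $\|H_l-K_\lambda*H_l\|_\infty\le C\lambda^{-s}$. Hence $\|H_l\|_{B_R}\le Cr_n$.

**Step 6: conclusion.** On $I$ we have $\|F_th\|_{B_R}\le C_0[h]_{B_R}$. Lemma 4 in the Appendix and (13) give

$$\Big\|\int\omega_lF_th\,dt-H_l\Big\|_{B_R}\le\big(C_0\sqrt\epsilon+o(1)\big)\big([h]_{B_R}+r_n\big).$$

By (6),

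$$[h]_{B_R}\le Cr_n+\big(C_0\sqrt\epsilon+o(1)\big)[h]_{B_R}.$$

Choose $\epsilon$ with $C_0\sqrt\epsilon\le1/2$. Then $[h]_A\le[h]_{B_R}\le Cr_n$ for $n$ large. □

### 7.7. Proof of Theorem 3

Choose a nonzero field $\psi\in C_c^\infty(B_1,\mathbb R^d)$, divergence free if $d\ge2$. Place $M\asymp\lambda^d$ disjoint balls of radius $1/\lambda$ in $A$, with centers $x_j$. For $\iota\in\{0,1\}^M$ and a small $\varsigma>0$, set

$$h_\iota=\partial_1^3h^\circ_\iota,\qquad h_\iota^\circ=\varsigma\lambda^{-s-3}\sum_j\iota_j\,\psi(\lambda(\cdot-x_j)),$$

with an additional factor $1/\lambda$ if $d=1$. For $\varsigma$ small, all the $b_0+h_\iota$ are admissible in the supremum.

The Varshamov–Gilbert lemma (Tsybakov (2009), Lemma 2.9) gives at least $2^{M/8}$ indices at mutual Hamming distance at least $M/8$. The $h_\iota$ have integral zero, so the corresponding drifts are separated by a multiple of $\varsigma r_n$ in the losses of the theorem.

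Fix $N$ with $\mathbb W(\|w\|_\infty>N)\le\alpha/2$, and fix $w$ with $\|w\|_\infty\le N$. Let $\mu$ and $\mu^\iota$ be the flows for $b_0$ and $b_0+h_\iota$. The Feynman–Kac formula for the law of $X(t)-w_t$ gives

$$\mu_t(y+w_t)\ge e^{-L}\,\mathbb E\,\pi(y+V),$$

where $|V|$ is at most $L$ plus the norm of a $\mathcal N(0,2\kappa t\,\mathrm{Id})$ vector. Hence $\mu_t(x)\ge C^{-1}e^{-k|x|}$. By Section 7.1, $\mu_t$ is also bounded in $C_b^4$ on $[0,1]$.

Put $\|f\|_*=\sup_xe^{k|x|}|f(x)|$. For $|a|\le2N$ and $t\le1$, the operator $S_ae^{\kappa t\Delta}$ composed with $j$ derivatives has norm at most $Ct^{-j/2}$ for $\|\cdot\|_*$. The function

$$f_q=\operatorname{div}(h_\iota\mu_q)=\mu_q\,\partial_1^3\operatorname{div}h^\circ_\iota+\nabla\mu_q\cdot\partial_1^3h_\iota^\circ$$

satisfies $\|f_q\|_*\le C\varsigma\lambda^{-s}$. By Leibniz's rule it also equals $\sum_{j\le3}\partial_1^jf_{q,j}$ with $\|f_{q,j}\|_*\le C\varsigma\lambda^{-s-3}$. Therefore

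$$\Big\|\int_0^tS_{w_t-w_q}e^{\kappa(t-q)\Delta}f_q\,dq\Big\|_*\le C\varsigma\lambda^{-s}\int_0^\infty\min\big(1,(\lambda^2q)^{-3/2}\big)dq\le C\varsigma\lambda^{-s-2}.$$

By (7), $u=\mu^\iota-\mu$ solves

$$u_t=-\int_0^tS_{w_t-w_q}e^{\kappa(t-q)\Delta}\big[f_q+\operatorname{div}((b_0+h_\iota)u_q)\big]dq.$$

The Picard series converges both in $\mathbb L^1$ and for $\|\cdot\|_*$, and gives $\sup_t\|u_t\|_*\le C\varsigma\lambda^{-s-2}$. Conditionally on $w$, the Kullback divergence between the two samples is thus at most

$$n\int_0^1\!\!\int\frac{u_t^2}{\mu_t}\,dx\,dt\le C\varsigma^2n\lambda^{-2s-4}=C\varsigma^2\lambda^d.$$

By Fano's inequality, every procedure for selecting the index has average conditional error probability at least $1-C\varsigma^2-o(1)$. Take $C\varsigma^2\le\alpha/2$ and integrate over $w$. The hypotheses do not depend on $w$, so their separation gives the theorem. □

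## 8. Appendix

The first result is a case of Eilenberg's inequality (Federer (1969), 2.10.25).

**Theorem 4.** *If $E\subset\mathbb R^p$ satisfies $\mathcal H^{q+1}(E)=0$ for some $q\ge0$, and $\phi:E\to\mathbb R$ is Lipschitz, then $\mathcal H^q(\phi^{-1}(z))=0$ for almost every $z$.*

The *spectrum* of a bounded vector-valued function is the union of the supports of the Fourier transforms of its components.

**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb R^p$ be bounded and measurable, and let $\mathcal K\subset\mathbb L^1(\mathbb R^d,\mathbb C^p)$. Assume that $\int f(y+a)\cdot k(y)\,dy=0$ for all $a$ and all $k\in\mathcal K$. For each $\xi$ in the spectrum of $f$, there is $v\in\mathbb C^p\setminus\{0\}$ with $\int e^{i\xi\cdot y}v\cdot k(y)\,dy=0$ for all $k\in\mathcal K$.*

*Proof.* Otherwise there are $k_1,\dots,k_p\in\mathcal K$ such that the vectors $\int e^{i\xi\cdot y}k_j(y)dy$ are independent. Let $\psi$ be the determinant of the matrix $(k_j(-\cdot))_j$ in the convolution algebra $\mathbb L^1$. Then $\widehat\psi(\xi)\ne0$, and Cramer's rule gives $\psi*f_i=0$ for each $i$. By Wiener's theorem (Rudin (1991), Theorem 9.3), this equation implies that $\widehat\psi$ vanishes on the support of $\widehat f_i$, a contradiction. □

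**Lemma 4.** *Let $R,\lambda\ge1$ and $\|f\|_{C^s}\le C_1$. There is $C=C(R,s,d,C_1)$ such that, for all $y\in\mathbb R^d$,*

$$\|S_yf-f\|_{B_R}\le C\big(\lambda|y|+(\lambda|y|)^s\big)\big(\|f\|_{B_R}+\lambda^{-s}\big).$$

*Proof.* For $x\in B_R$, the set $U_x=B_R\cap(x+B_{1/\lambda})$ contains a ball of radius $1/(2\lambda)$. Apply the equivalence of norms on polynomials to the Taylor polynomial of $f$ at $x$. For integers $j<s$, this gives

$$\lambda^{-2j}|D^jf(x)|^2\le C\lambda^d\int_{U_x}f^2+C\lambda^{-2s}.$$

Integrating over $x$ yields $\|D^jf\|_{B_R}\le C\lambda^j(\|f\|_{B_R}+\lambda^{-s})$. It remains to use Taylor's inequality $|f(x-y)-f(x)|\le C\sum_{1\le j<s}|y|^j|D^jf(x)|+C|y|^s$. □
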